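# False Latent Symmetries and Their Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent symmetry discovery searches for an autoencoder under which observed transitions become invariant to a linear group. Its theory has focused on whether true symmetries can be represented. We ask whether the objective of LaLiGAN can endorse a symmetry that the system does not have, and how large a model this takes. We show that, apart from one explicit family, every action of a compact connected group fits every aperiodic volume-preserving system on the same manifold with arbitrarily small loss, even against an ideal discriminator. For Anosov maps of the torus, which have no continuous symmetry, the least excess loss of a lossless autoencoder with Lipschitz constant $K$, on windows of $T$ transitions, is $\Theta(\min\{1,T/\log K\})$. A false symmetry of accuracy $\varepsilon$ therefore costs $K=e^{\Theta(1/\varepsilon)}$ on pairs of states. For hyperbolic toral automorphisms, tolerating reconstruction error $\varepsilon$ reduces the cost to a polynomial in $1/\varepsilon$.

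## 1 Introduction

A symmetry inferred from data is a scientific claim about the system that produced the data. LaLiGAN (Yang et al., 2024) makes such claims for nonlinear group actions. It encodes consecutive states with a shared encoder and asks a discriminator whether a linear group preserves the law of the encoded pair. The discovered symmetry is then checked through reconstruction, equivariance and compatibility errors.

However, the freedom that lets an encoder linearize a true symmetry might also let it manufacture one. For a single distribution this is familiar, since very different distributions can be transported to a Gaussian. Transitions look safer: one change of coordinates must serve both states, and exact invariance forces the group to commute with the dynamics. But training only makes the loss small.

In this work, we determine what a small loss certifies. Our key observation is that an encoder can cut trajectories into segments of length $N$ and lay them along the trajectories of a symmetric system. Only the cuts, a fraction $1/N$ of the transitions, reveal the substitution. In a chaotic system, the Lipschitz constant limits the length of the segments.

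Our main contributions are:

- We classify the actions of compact connected groups that can be faked. The answer is the same for every aperiodic volume-preserving system.
- We find the sharp order of the loss of a lossless fake for Anosov maps of the torus. The lower bound holds for all latent dimensions, all Lie algebras, and all systems with nonzero Lyapunov exponents.
- We prove an exponential separation between exact and approximate reconstruction.
- We show that the scaling and rotation algebra reported for the Lotka–Volterra system is not an exact symmetry, although its excess loss can be made arbitrarily small.

## 2 Related Works

**Automatic symmetry discovery.** Adversarial discovery was developed by Desai et al. (2022) and Yang et al. (2023), and moved to a latent space by Yang et al. (2024). Wiemann and Melchior (2026) replace the discriminator by a Lie bracket residual. A recent preprint (arXiv:2612.37641) treats spurious minima that are subgroups of the true group. The actions we construct move points far and need not be related to any true symmetry.

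**Identifiability and autoencoders.** Hyvärinen and Pajunen (1999) and Locatello et al. (2019) show that a single distribution does not identify nonlinear latent factors. Ahuja et al. (2022) show that known dynamics identify them up to the equivariances of the dynamics, when the fit is exact. Kvalheim and Sontag (2025) study topological limits of autoencoding dynamics. Our question concerns near-optimal fits and their cost.

**Conjugacy in ergodic theory.** The closest result is Halmos's conjugacy lemma (Halmos, 1956): two aperiodic measure-preserving maps agree off a small set after a measurable change of coordinates. A density theorem of this kind is applied to finite Koopman models in arXiv:2612.09023. Smooth rearrangement of cubes goes back to Anosov and Katok (1970), and Fayad et al. (2007) give explicit estimates for conjugacies used to construct new systems. Our qualitative construction follows these classical ideas. To our knowledge, the sharp Lipschitz cost for a given system and the separation for lossy models are new. We also borrow the winnowing rule of Schleimer et al. (2003) and the use of homoclinic points to build orbit segments (Lind and Schmidt, 1999).

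## 3 Latent Symmetry vs True Symmetry

Let $\mathcal M\subset\mathbb R^d$ be a compact, connected, oriented smooth manifold of dimension $n\ge2$, possibly with boundary. Let $\mu$ be a smooth volume form of mass one. A *system* is a smooth diffeomorphism $f$ preserving this form. It is *aperiodic* if its periodic points have measure zero. Throughout, $x\sim\mu$. The torus $\mathbb T^n$ carries Lebesgue measure and its standard embedding in $\mathbb C^n$.

A *model* consists of Lipschitz maps $\phi:\mathbb R^d\to\mathbb R^k$ and $\psi:\mathbb R^k\to\mathbb R^d$, and a connected Lie subgroup $G\le\mathrm{GL}(k)$ with Lie algebra $\mathfrak g$. Maps given on subsets are extended by Kirszbraun's theorem, which preserves Lipschitz constants. The decoded action is $g\cdot x=\psi(g\phi(x))$.

The generator samples $g=\exp(\sum_iw_iL_i)$, where $\{L_i\}$ is a basis of $\mathfrak g$ and $w$ is standard Gaussian. Call its law $\gamma$. Let $P_T$ be the law of $(\phi(x),\phi(fx),\dots,\phi(f^Tx))$, and let $Q_T=\int g_*P_T\,d\gamma(g)$, with $g$ acting on every entry. The *gap* is the excess GAN loss against the best discriminator:
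$$\Delta_T=\log4+\sup_{\mathcal D}\big[\mathbb E_{P_T}\log\mathcal D+\mathbb E_{Q_T}\log(1-\mathcal D)\big].$$
LaLiGAN uses $T=1$. The gap is twice the Jensen–Shannon divergence, so the standard comparisons with total variation give
$$\mathrm{TV}(P_T,Q_T)^2\le\Delta_T\le(\log4)\,\mathrm{TV}(P_T,Q_T).\tag{1}$$

A model is *lossless* if $\psi\circ\phi$ is the identity on $\mathcal M$. It is *exact* if, in addition, $\phi(\mathcal M)$ and $\phi_*\mu$ are $G$-invariant. An exact model meets both conditions of Proposition 4.2 of Yang et al. (2024), so it defines a genuine volume-preserving action on $\mathcal M$. This action is a *true symmetry* if it commutes with $f$.

A model has *cost at most $K$* if
$$\mathrm{Lip}(\phi),\ \mathrm{Lip}(\psi),\ \sup_{\mathcal M}\|\phi\|\le K,$$
and some $A\in\mathfrak g$ of operator norm one satisfies $\mu\{\|A\phi(x)\|\ge1/K\}\ge1/2$. The last condition excludes the known failure in which the latent data collapse onto a subspace fixed by the group.

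For compact $G$, with $g,g'$ independent and Haar distributed, we also use
$$\begin{aligned}
\mathcal L_{\rm recon}&=\mathbb E\|\psi(\phi(x))-x\|^2,& \mathrm{EE}&=\mathbb E\|f(g\cdot x)-g\cdot f(x)\|^2,\\
\mathrm{err}_{\rm comp}&=\mathbb E\|g\cdot(g'\cdot x)-(gg')\cdot x\|^2,& \mathrm{Disp}&=\mathbb E\|g\cdot x-x\|^2.
\end{aligned}$$
Here $f$ is extended to a Lipschitz map of $\mathbb R^d$. The displacement $\mathrm{Disp}$ measures how far the action is from trivial. We compare it with $V=\mathbb E\|x-x'\|^2$ for independent samples $x,x'$.

## 4 Faking a Symmetry

### 4.1 Which Actions Can Be Faked

Let $G\le\mathrm{SO}(k)$ be closed and connected. Suppose it acts nontrivially on an invariant submanifold $Z\subset\mathbb R^k$ diffeomorphic to $\mathcal M$, and let $\nu$ be an invariant volume form of mass one on $Z$. We call the action *rigid* if $Z=G/H$ is a single orbit and $N_G(H)/H$ is finite, where $N_G(H)$ is the normalizer. The action of $\mathrm{SO}(3)$ on $S^2$ is rigid. Free actions and nontransitive actions never are.

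**Theorem 4.1 (Universality of False Symmetry).** *Let $f$ be any aperiodic system.*

*(a) If the action is not rigid, then for every $\varepsilon>0$ there is a diffeomorphism $\phi:\mathcal M\to Z$ with $\phi_*\mu=\nu$ such that the exact model with $\psi=\phi^{-1}$ satisfies, for all $T\geq 1$ and $g\in G$,*
$$\Delta_T\le T\varepsilon,\qquad \mu\{f(g\cdot x)\ne g\cdot f(x)\}\le\varepsilon,\qquad \mathrm{Disp}\ge V-\varepsilon.\tag{2}$$

*(b) If the action is rigid, then $\Delta_1\ge c$ for every lossless model with $\phi(\mathcal M)\subset Z$, where $c>0$ depends only on the action and $\gamma$.*

For example, every aperiodic system on the $n$-ball appears to have $\mathrm{SO}(n)$ symmetry in a latent space of dimension $n$.

**Proof Sketch.** A nonrigid action commutes with a map $R$ that has long nonperiodic orbit segments. We fill most of $\mathcal M$ with chains of cubes that follow $f$, fill most of $Z$ with chains that follow $R$, and match the chains at random. In the rigid case, every commuting map has bounded period. The full proof is in Appendix A.

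### 4.2 The Price for Lossless Models

An Anosov diffeomorphism has no true continuous symmetry, since expansivity forces a commuting homeomorphism near the identity to be the identity.

**Theorem 4.2 (Sharp Price of a Lossless Fake).**

*(a) Suppose all Lyapunov exponents of a system $f$ are nonzero almost everywhere. There is $c=c(f)>0$ such that every lossless model of cost at most $K\ge2$, with any $k$ and $\mathfrak g$, satisfies*
$$\Delta_T\ge c\min\{1,T/\log K\}\qquad\text{for all }T\ge1.$$

*(b) Let $f$ be an Anosov system on $\mathbb T^n$, and let $G$ be any nontrivial subtorus acting on $Z=\mathbb T^n\subset\mathbb C^n$. For all large $K$, some exact model of cost at most $K$ satisfies (2) with $\varepsilon=C(f)/\log K$.*

Since $\Delta_T\le\log4$, the two bounds match. Thus windows of length comparable to $\log K$ are necessary and sufficient to expose every lossless fake by a constant gap. Part (b) follows from a statement about arbitrary systems.

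**Proposition 4.3 (Quantitative Conjugacy Lemma).** *There are $C,N_0$ depending only on $n$ with the following property. Let $f$ be a system on $\mathbb T^n$, let $N\ge N_0$ and $0<r<1$, and let $\Lambda\ge2$ bound the first two derivatives of $f^j$ for $|j|\le2N$. Put*
$$\rho=\mu\{x:\mathrm{dist}(f^ix,f^jx)\le r\text{ for some }0\le i<j\le N\}.$$
*Let $R$ be translation by $e_1/N$. Then there is a volume-preserving diffeomorphism $\phi$ of $\mathbb T^n$ with*
$$\mathrm{Lip}(\phi^{\pm1})\le(N\Lambda/r)^C,\qquad \mu\{\phi\circ f\ne R\circ\phi\}\le C(1/N+\rho).$$
*For any given nontrivial subtorus $G$, we may also require $\mathrm{Disp}\ge V-C/N$.*

In $\mathbb C^n$ the map $R$ is linear. A chaotic system therefore obeys an exactly linear latent equation outside a set of measure $O(1/\log K)$.

**Proof Sketch.** For the lower bound, a generator $A$ must be tangent to the encoded data wherever the discriminator cannot reject it. It then defines a vector field transported by $Df$, which hyperbolicity permits for only $O(\log K)$ consecutive steps. For the upper bound, we rearrange exponentially many cubes with distortion polynomial in their number. The full proofs are in Appendix B.

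### 4.3 The Price for Lossy Models

In practice, reconstruction is only approximate. This can remove the exponential barrier.

**Theorem 4.4 (Polynomial Price of a Lossy Fake).** *Let $f(x)=Fx$ on $\mathbb T^n$, where $F\in\mathrm{SL}(n,\mathbb Z)$ has no eigenvalue of modulus one. There are $c,C>0$ such that, for all small $\varepsilon$, some model with $k=2$, $G=\mathrm{SO}(2)$ and cost at most $\varepsilon^{-C}$ satisfies*
$$\Delta_1,\ \mathcal L_{\rm recon},\ \mathrm{EE},\ \mathrm{err}_{\rm comp}\le\varepsilon,\qquad\mathrm{Disp}\ge c.$$

By Theorem 4.2, a lossless model with the same gap needs cost $e^{c/\varepsilon}$ in every latent dimension.

Polynomial cost is necessary when $k=2$. Every continuous autoencoder of $\mathbb T^n$ through $\mathbb R^2$ has error at least a fixed $c>0$ at some point (Kvalheim and Sontag, 2025, Theorems 1 and 2). The error is $(K^2+1)$-Lipschitz, so $\mathcal L_{\rm recon}\ge c'K^{-2n}$.

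**Proof Sketch.** The encoder uses fine digits of $x$, which it need not reconstruct, as a source of random phases. The phase is constant along a segment of length $O(\log(1/\varepsilon))$ and is redrawn independently at each cut. Both kinds of transition are rotation invariant, so the cuts become invisible. The full proof is in Appendix C.

## 5 False Symmetry in the Lotka–Volterra System

Yang et al. (2024, Section 5.3) report a two-dimensional algebra of scalings and rotations for the Lotka–Volterra system. Up to a linear change of coordinates, such an algebra is $\mathfrak g=\mathbb C$ acting on $\mathbb R^2=\mathbb C$. Their states lie in an annulus $\mathcal M$ between two energy levels. We take $\mu$ to be the invariant area in logarithmic coordinates, and $f$ to be the map over one time step.

**Corollary 5.1.** *For $\mathfrak g=\mathbb C$, the infimum of $\Delta_1$ over smooth lossless models is zero for every aperiodic system on an annulus. The Lotka–Volterra map is aperiodic, and for it the infimum is not attained.*

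*Proof.* Take $Z=\{1\le|z|\le e^L\}$, with $\nu$ proportional to $|z|^{-2}$ times area, and let $R$ be an irrational rotation. The construction in Appendix A.2 makes $\eta=\mu\{\phi f\ne R\phi\}$ arbitrarily small. The law $P^*$ of $(z,Rz)$ satisfies $\mathrm{TV}(P^*,g_*P^*)\le|\log|g||/L$. By (1), $\Delta_1\le C(\eta+1/L)$.

The period of the Lotka–Volterra flow is continuous and strictly monotone in the energy (Waldvogel, 1986). Hence the periodic points of $f$ fill a countably infinite family of energy levels, and $f$ is aperiodic.

Suppose $\Delta_1=0$. By Lemma B.1 and continuity, $\tilde f=\phi f\phi^{-1}$ satisfies $D\tilde f(z)(az)=a\tilde f(z)$ for all $a\in\mathbb C$. So $\tilde f(z)/z$ is constant on the connected set $\operatorname{int}\phi(\mathcal M)\setminus\{0\}$. Then either every point is periodic or at most one is, a contradiction. ∎

We do not claim that the trained network implements our construction. The corollary shows that a small loss alone cannot establish this symmetry.

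## 6 Discussion

We have shown that a near-optimal latent symmetry loss is informative only together with restrictions on the model. For lossless models of Anosov maps of the torus, the loss should be compared with $T/\log K$. For lossy models on pairs of states, even this comparison can fail.

Our results concern the population objective with an ideal discriminator. They do not say which solutions gradient descent finds, and they do not model architectural regularizers. They also leave open dissipative systems, losses defined on vector fields, and whether long windows expose lossy fakes.

## Appendix A. Universality of False Symmetry

### A.1 Two lemmas

Let $R:Z\to Z$ be a measurable map commuting with $G$. For a diffeomorphism $\phi:\mathcal M\to Z$ with $\phi_*\mu=\nu$, put $\psi=\phi^{-1}$ and $\eta=\mu\{\phi f\ne R\phi\}$.

**Lemma A.1.** *We have $\Delta_T\le3T\eta$, and $\mu\{f(g\cdot x)\ne g\cdot f(x)\}\le2\eta$ for every $g$.*

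*Proof.* The law of $(z,Rz,\dots,R^Tz)$ with $z\sim\nu$ is $G$-invariant. It is within $T\eta$ of $P_T$ in total variation, so (1) gives the first claim. With probability at least $1-2\eta$, the identity $\phi f=R\phi$ holds at both $x$ and $g\cdot x$. In that case $\phi f(g\cdot x)=Rg\phi(x)=gR\phi(x)=g\phi f(x)$. ∎

Consider embeddings $u_{a,j}:I\to\mathcal M$ and $v_{a,j}:I\to Z$ of a cube $I$, for $1\le a\le t$ and $0\le j<N$, where $t\geq2$. Assume the images within each family are disjoint, all images have the same volume, and $v_{a,j+1}=Rv_{a,j}$ for $j<N-1$. Call $\bigcup_jv_{a,j}(I)$ a *track*. Let

- $\sigma$ be the volume left uncovered by each family;
- $\beta$ be the fraction of indices with $j<N-1$ and $u_{a,j+1}\ne fu_{a,j}$;
- $\alpha$ be the probability that $z$ and $gz$ lie in the same track, for $z\sim\nu$ and Haar $g$;
- $d_0$ be the largest diameter of a set $u_{a,j}(I)$.

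**Lemma A.2.** *There is a permutation $\tau$ of the indices such that every $\phi$ as above with $\phi u_{\tau(a,j)}=v_{a,j}$ satisfies*
$$\eta\le\sigma+\beta+2/N,\qquad\mathrm{Disp}\ge V-C(\sigma+\alpha+d_0+1/t),$$
*where $C$ depends only on the diameter of $\mathcal M$.*

*Proof.* Put $\tau(a,j)=(\pi(a),j+s_a\bmod N)$, where the permutation $\pi$ and the shifts $s_a$ are independent and uniform. Write $\tau(a,j)=(a',j')$. Then $\phi f=R\phi$ on $u_{a',j'}(I)$ unless $j=N-1$, or $j'=N-1$, or $u_{a',j'+1}\ne fu_{a',j'}$. This bounds $\eta$ for every outcome.

With probability at least $1-2\sigma-\alpha$, the points $z$ and $gz$ lie in two different tracks. On this event, $\|\phi^{-1}(gz)-\phi^{-1}(z)\|^2$ is determined by $\tau$. For fixed $z,g$, the two source indices are within $1/t$ in total variation of an independent uniform pair. The expectation over $\tau$ is therefore at least $V-C(\sigma+d_0+1/t)$. Integrate over the event, and choose an outcome at least as large as the mean. ∎

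### A.2 Proof of Theorem 4.1(a)

We use four classical results.

1. *Rokhlin's lemma* (Halmos, 1956). For every $N$, an aperiodic invertible measure-preserving map has a set whose first $N$ iterates are disjoint and have total measure arbitrarily close to one.
2. *The disc theorem* (Hirsch, 1976, Chapter 8). In a connected oriented manifold without boundary, of dimension at least two, two finite lists of equally many disjoint, orientation-preserving, full-dimensional disc embeddings differ by a compactly supported diffeomorphism.
3. *Moser's theorem* (Moser, 1965; Banyaga, 1974). Volume forms of equal mass on a compact connected oriented manifold are related by a diffeomorphism. If their difference is compactly supported in a connected open subset of the interior, the diffeomorphism can be supported there.
4. *The principal orbit theorem* (Bredon, 1972, Chapter IV). An invariant open subset of $Z$ of full measure is an equivariantly locally trivial bundle, with fibre $G/H$, over a manifold of orbits.

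We also use an elementary packing fact. For all small $\delta$, an open set can be filled, up to any prescribed positive measure, by disjoint volume-preserving images of a cube of side $\delta$, each of diameter $O(\delta)$. Indeed, finitely many disjoint volume-preserving charts cover most of the set, and we can place a slightly spaced grid in a large compact part of each. On an oriented manifold we use oriented charts.

**Towers.** Fix a large $N$. Apply Rokhlin's lemma to $f$, replace the base by a large compact subset of the interior, and take a small neighborhood. This gives an open set $U$ whose first $N$ iterates are disjoint and have total measure above $1-1/N$.

We need a similar set $U'\subset Z$ for some $R$ commuting with $G$. If the action is transitive, the infinite compact Lie group $N_G(H)/H$ contains a circle. This circle acts freely on $G/H$ by right multiplication, preserves $\nu$, and commutes with $G$. Let $R$ be an element of infinite order. It is aperiodic, so $U'$ is obtained as for $f$.

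If the action is not transitive, the manifold of principal orbits has positive dimension. Fill more than $1-1/N$ of it, for the projected measure, with equal cubes whose number is a multiple of $N$. Above each cube, $(Z,\nu)$ is equivariantly the product of that cube with $G/H$. Divide these products into groups of $N$. Let $R$ permute each group cyclically using the product coordinates, and let it be the identity elsewhere. Reflecting a cube coordinate where needed makes $R$ preserve orientation on each product. Let $U'$ be the union of the interiors of the first products in the groups.

**Matching.** For small $\delta$, place $t=\lfloor(1-2/N)/(N\delta^n)\rfloor$ cubes $u_{a,0}$ in $U$ and $t$ cubes $v_{a,0}$ in $U'$. Put $u_{a,j}=f^ju_{a,0}$ and $v_{a,j}=R^jv_{a,0}$. Then $\beta=0$. As $\delta\to0$, we have $\sigma\to2/N$, $d_0\to0$ and $t\to\infty$.

Also $\alpha\to0$. A track consists of $N$ sets of diameter $O(\delta)$, and the law of $gz$ has no atoms unless $z$ belongs to the null set fixed by $G$. Dominated convergence applies. Take $\tau$ from Lemma A.2.

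**Realization.** Moser's theorem gives an orientation- and volume-preserving diffeomorphism $\phi_0:\mathcal M\to Z$. Our cubes extend to slightly larger disjoint volume-preserving discs. The disc theorem gives $h$, supported in the interior, with $hu_{\tau(a,j)}=\phi_0^{-1}v_{a,j}$ near $I$.

The form $h^*\mu-\mu$ has integral zero and compact support in the connected set $\operatorname{int}\mathcal M\setminus\bigcup u_{a,j}(I)$. So some $h'$ supported there makes $hh'$ volume-preserving. Set $\phi=\phi_0hh'$. For large $N$ and small $\delta$, Lemmas A.1 and A.2 give (2). ∎

### A.3 Proof of Theorem 4.1(b)

Let $P=P_1$, let $\bar P$ be its Haar average, and let $q=|N_G(H)/H|$. By invariance, $\bar P$ is the law of $(gH,g\xi)$, where $g$ is Haar and $\xi$ is independent with an $H$-invariant law $\kappa$. The measure $P$ is carried by a graph, and the $\bar P$-measure of a graph is at most the largest atom of $\kappa$.

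An atom of mass above $1/2$ is fixed by $H$, so it is $aH$ for some $a\in N_G(H)$. The map $R(gH)=gaH$ has a $G$-invariant graph and satisfies $R^q=\mathrm{id}$. Thus
$$\kappa(\{aH\})=\bar P(\operatorname{graph}R)=P(\operatorname{graph}R)=\mu\{\phi f=R\phi\}.$$
This is at most $1-1/q$. Otherwise a union bound gives $\phi f^q=\phi$ on a set of positive measure, contradicting injectivity and aperiodicity. Hence $\mathrm{TV}(P,\bar P)\ge\min\{1/2,1/q\}$.

The exponential map sends a compact ball onto $G$ with bounded Jacobian. Therefore $\gamma\ge c_0\,\mathrm{Haar}$ for some $c_0>0$, which gives $\mathrm{TV}(Q_1,\bar P)\le(1-c_0)\mathrm{TV}(P,\bar P)$. It follows that $\mathrm{TV}(P,Q_1)\ge c_0\min\{1/2,1/q\}$. Apply (1). ∎

## Appendix B. The Price for Lossless Models

### B.1 Proof of Theorem 4.2(a)

Fix a lossless model and $A\in\mathfrak g$. The map $\Phi(x)=(\phi(x),\dots,\phi(f^Tx))$ is bi-Lipschitz on $\mathcal M$. Let $\mathcal M_0$ be the set of interior points along whose entire orbits $\phi|_{\mathcal M}$ is differentiable. It has full measure by Rademacher's theorem. Define
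$$S=\{x\in\mathcal M_0:A\Phi(x)\notin D\Phi(x)(T_x\mathcal M)\}.$$

**Lemma B.1.** $\Delta_T\ge(\log2)\,\mu(S)$.

*Proof.* We claim that, for every vector $z$, the set $E=\{g\in G:gz\in\Phi(S)\}$ is Haar null. Otherwise it contains a density point $g_0$. Write $g_0z=\Phi(x)$ with $x\in S$. By density, there are $t_i\downarrow0$ and $A_i\to A$ in $\mathfrak g$ with $\exp(t_iA_i)g_0\in E$. Thus $\exp(t_iA_i)\Phi(x)=\Phi(x_i)$ for some $x_i$.

The bi-Lipschitz property gives $\|x_i-x\|=O(t_i)$. Along a subsequence, $(x_i-x)/t_i$ converges to a tangent vector $X$ with $D\Phi(x)X=A\Phi(x)$. This contradicts $x\in S$.

The exponential map is a local diffeomorphism almost everywhere, so $\gamma$ is absolutely continuous. By Fubini's theorem, $Q_T(\Phi(S))=0$, whereas $P_T(\Phi(S))=\mu(S)$. Use the discriminator equal to $1$ on $\Phi(S)$ and $1/2$ elsewhere. ∎

Now take $A$ from the definition of cost. Let $X(x)$ solve $D\phi(x)X=A\phi(x)$ in $T_x\mathcal M$, where a solution exists. The singular values of $D(\phi|_{\mathcal M})$ lie in $[1/K,K]$. Hence the solution is unique, and
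$$\|A\phi(x)\|/K\le\|X(x)\|\le K^2.$$
For $x\in\mathcal M_0\setminus S$, the vectors $X(f^jx)$ exist and equal $Df^j(x)X(x)$ for $0\le j\le T$.

By Oseledets' theorem, almost every tangent space splits into an exponentially expanded and an exponentially contracted subspace. Every vector has a component of at least half its length in one of them. So there are $\lambda>0$, $N_1$ and a set $Y$ of measure at least $3/4$, all independent of the model, such that
$$\max\{\|Df^N(x)v\|,\|Df^{-N}(x)v\|\}\ge e^{\lambda N}\|v\|$$
for all $x\in Y$, $v\in T_x\mathcal M$ and $N\ge N_1$.

Take $N=N_1+\lceil5\lambda^{-1}\log K\rceil$. The points $x\in Y\cap\mathcal M_0$ with $\|A\phi(x)\|\ge1/K$ have measure at least $1/4$. For each of them, one of the points $f^{-N+iT}x$ with $0\le i<\lceil2N/T\rceil$ lies in $S$. Otherwise $X$ would be transported by $Df$ from time $-N$ to time $N$, and would have length at least $K^5K^{-2}>K^2$ at one end.

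Invariance of $\mu$ gives $\lceil2N/T\rceil\mu(S)\ge1/4$. Lemma B.1 finishes the proof. ∎

### B.2 Rearranging cubes with polynomial distortion

Here constants depend only on $n$. Given $B\ge4$, a quantity is *polynomial* if it is at most $B^C$. A diffeomorphism $h$ is *tame* if $Dh$, $Dh^{-1}$ and $D^2h$ have polynomial norms. Tameness is preserved by inversion, by a bounded number of compositions, and by combining maps with disjoint supports. Write $I_s=[-s,s]^n$.

**Lemma B.2.** *Let $u_i,v_i:I_1\to\mathbb T^n$, for $1\le i\le m$, be smooth orientation-preserving embeddings, with disjoint interiors within each family. Suppose their derivatives, the inverses of their derivatives, and their second derivatives have norm at most $B$. Then some tame $h$ satisfies $hu_i=v_i$ on $I_{1-1/B}$ for all $i$.*

*Proof.* Let $p_i=u_i(0)$. A path from $p_i$ of length below $1/B$ lifts through $u_i$ to a path of length below one. Hence the open balls of radius $1/B$ about the $p_i$ lie in the respective images and are disjoint. In particular, $m$ is polynomial. Fix a smooth bump $\chi$ supported in the open unit ball and equal to one on the ball of radius $1/2$.

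*Step 1: align the centers.* If $\|d_i\|\le c/B$, the map
$$y\mapsto y+\sum_i\chi(B(y-p_i))d_i$$
has derivative within $1/2$ of the identity and is tame. Choosing the $d_i$ one at a time, we make any two new centers differ by at least $c'/(mB)$ in every coordinate. Do the same for the centers of the $v_i$.

A shear $(y_1,y')\mapsto(y_1,y'+b_1(y_1))$ now matches the last $n-1$ coordinates of corresponding centers. A second shear $y_1\mapsto y_1+b_2(y_2)$ matches the first coordinates. The functions $b_1,b_2$ are sums of disjoint bumps of width comparable to $1/(mB)$, so both shears are tame. Finally, undo the perturbation of the target centers. After composing the $u_i$ with these maps and replacing $B$ by a power, we may assume $u_i(0)=v_i(0)=p_i$.

*Step 2: straighten near the centers.* Work in coordinates centered at $p_i$. Polar decomposition gives $J=Du_i(0)=e^{A_1}e^{A_2}$, where $A_1$ is skew with $\|A_1\|\le\pi$, and $A_2$ is symmetric with $\|A_2\|\le\log B$. The function $e(y)=u_i(J^{-1}y)-y$ satisfies $e(0)=0$, $De(0)=0$ and $\|D^2e\|\le B^3$.

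For $s=cB^{-3}$, the map $H_0(y)=y+\chi(y/s)e(y)$ has derivative within $1/2$ of the identity and is tame. For $a=1,2$, let $H_a$ be the time-one map of the field $\chi(y/s)A_ay$. This field has first derivative $O(\log B)$ and polynomial second derivative, so $H_a$ is tame by Grönwall's inequality.

We have $H_0H_1H_2=u_i$ for $\|y\|\le s/(2B)$. Combining these maps over all $i$ gives a tame $H_u$ with $H_u(p_i+y)=u_i(y)$ for such $y$.

*Step 3: shrink.* Put $\kappa=s/(2B\sqrt n)$. Take an even cutoff $\vartheta$ that is nonincreasing on $[0,1]$, equals one on $[0,1-1/B]$, vanishes near $1$, and has polynomial first and second derivatives. Define
$$\Sigma(y)=\lambda(y)y,\qquad\lambda(y)=1-(1-\kappa)\prod_a\vartheta(y_a).$$
This map is increasing along rays and is the identity near $\partial I_1$. Its Jacobian is $\lambda^{n-1}(\lambda+y\cdot\nabla\lambda)\ge\kappa^n$, so it is tame.

Let $\Sigma_u$ equal $u_i\Sigma u_i^{-1}$ on each $u_i(I_1)$ and the identity elsewhere. Then
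$$H_u^{-1}\Sigma_uu_i(y)=p_i+\kappa y\qquad(y\in I_{1-1/B}).$$
The same construction for the $v_i$ gives the same right-hand side. Take $h=\Sigma_v^{-1}H_vH_u^{-1}\Sigma_u$. ∎

The next lemma restores volume without moving the cubes.

**Lemma B.3.** *Let $W\subset W'\subset\mathbb T$, and let $\chi:\mathbb T\to[0,1]$ be smooth, equal to one on $W$ and zero off $W'$. Let $\varrho$ be a smooth probability density on $\mathbb T^n$ equal to one on $(W')^n$. Suppose $|\chi'|$, $1/\int(1-\chi)$, $\varrho$, $1/\varrho$ and $\|\nabla\varrho\|$ are polynomial. Then a diffeomorphism $\Theta$ pushes $\varrho$ to the uniform density, fixes $W^n$ pointwise, and has polynomial $\mathrm{Lip}(\Theta^{\pm1})$.*

*Proof.* Suppose two densities $\varrho_1,\varrho_2$ with such bounds have equal integrals on every circle parallel to axis $b$. Change only the coordinate $x_b$, to the value $x_b'$ given by
$$\int_0^{x_b'}\varrho_2\,dx_b=\int_0^{x_b}\varrho_1\,dx_b.$$
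This diffeomorphism pushes $\varrho_1$ to $\varrho_2$ and fixes each circle on which they agree. Differentiating the equation gives polynomial Lipschitz bounds for it and its inverse.

Let $\omega=\prod_a\chi(x_a)$, $\kappa=\min\varrho$ and $\varrho_0=\omega+\kappa(1-\omega)\ge\kappa$. Since $\omega\varrho=\omega$,
$$\varrho=\varrho_0+\sum_{a=1}^n\tau_a,\qquad\tau_a=(\varrho-\kappa)(1-\chi(x_a))\prod_{b<a}\chi(x_b)\ge0.$$
Put $\zeta=(1-\chi)/\int(1-\chi)$. If a summand $\tau$ vanishes whenever $x_a\in W$, and $b\ne a$, replace it by $\zeta(x_b)\int\tau\,dx_b$. The first paragraph realizes this replacement by a diffeomorphism fixing $W^n$.

Treat $\tau_a$ in each direction $b\ne a$. It then has a factor $\zeta(x_b)$, which vanishes on $W$, so it can also be treated in direction $a$. After $n^2$ moves, the density is
$$\varrho_0+\Big(1-\int\varrho_0\Big)\prod_b\zeta(x_b).$$
All intermediate densities are at least $\kappa$ and obey polynomial bounds. The uniform density equals $\varrho_0+(1-\kappa)(1-\omega)$, so it reduces to the same density in the same way. Compose the first reduction with the inverse of the second. ∎

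### B.3 Proof of Proposition 4.3

**Cutting trajectories.** Divide $\mathbb T^n$ into coarse cells of side $s=1/\lceil\sqrt n/r\rceil$, and order the cells at random. Let $E$ be the set of $x$ for which the lowest cell visited by $x,fx,\dots,f^Nx$ is visited at time $0$ or $N$. When these cells are distinct, this has probability $2/(N+1)$. Fix an order with $\mu(E)\le2/(N+1)+\rho$.

Any $N$ consecutive iterates include a point of $E$. Indeed, suppose the lowest cell over times $0,\dots,2N-1$ is visited at time $i$. Then $f^ix\in E$ if $i<N$, and $f^{i-N}x\in E$ otherwise.

Thus the return time $\ell(x)$ to $E$ is at most $N$, and every point is uniquely $f^jx$ with $x\in E$ and $0\le j<\ell(x)$. Membership in $E$ and the return time depend only on the cells visited up to time $2N$.

**Source cubes.** Take a fine grid of side $\delta=1/\lceil N^3\Lambda/s\rceil$. Call a closed fine cube *clean* if each of its iterates at times $0,\dots,2N$ lies inside one coarse cell. A point in any other cube comes within $\sqrt n\Lambda\delta$ of a coarse wall during these times. So the other cubes have total volume at most $CN\Lambda\delta/s\le C/N^2$.

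Over each clean cube in $E$, take the column of its iterates before the return time. These columns have disjoint interiors and cover all but $C/N$ of the torus. List their levels, column after column, as embeddings $u_1,\dots,u_m$ of $I_1$. Each has the form $y\mapsto f^j(c+\delta y/2)$, with $c$ the center of a fine cube. We have $u_{i+1}=fu_i$ except at the tops of columns, which number at most $\mu(E)/\delta^n$.

**Target cubes.** Let $L$ be the largest multiple of $N$ with $L^n\le m$. Then $1-C/N\le L\delta\le1$. Keep the first $L^n$ source cubes, and divide them into $t=L^n/N$ consecutive lists of length $N$. The target cubes are $y\mapsto p+\delta y/2$, for $p\in L^{-1}\mathbb Z^n/\mathbb Z^n$. The translation $R$ permutes them in tracks of length $N$.

Put $B=2\Lambda/\delta$, and apply Lemma A.2 to the restrictions to $I_{1-2/B}$. We have $\sigma,d_0,1/t\le C/N$ and $\beta\le C(1/N+\rho)$. Some coordinate of $gz$ is uniform, because $G$ is a nontrivial subtorus. Hence $\alpha\le N\delta\le 1/N$.

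Lemma B.2 realizes the resulting matching on $I_{1-1/B}$ by a tame $h$. All the embeddings have Jacobian $(\delta/2)^n$, so $h_*\mu$ has density one on the target images of $I_{1-1/B}$. These form a product set $(W')^n$, and the images of $I_{1-2/B}$ form a product set $W^n$. There is a cutoff between $W$ and $W'$ with $|\chi'|\le CB/\delta$ and $\int(1-\chi)\ge1/B$.

Lemma B.3 now gives a volume-preserving $\phi=\Theta h$ that realizes the matching on $I_{1-2/B}$. It satisfies $\mathrm{Lip}(\phi^{\pm1})\le B^C\le(N\Lambda/r)^{C'}$. Lemma A.2 gives the other two bounds. ∎

### B.4 Proof of Theorem 4.2(b)

Constants now depend on $f$. The chain rule gives $\Lambda\le e^{CN}$. The Anosov closing lemma states that, for small $r$, a point with $\mathrm{dist}(f^qx,x)\le r$ is within $Cr$ of a fixed point of $f^q$, uniformly in $q$ (Katok and Hasselblatt, 1995, Theorem 6.4.15). By expansivity, these fixed points are $e^{-Cq}$-separated, so there are at most $e^{C'q}$ of them. Hence $\rho\le e^{C''N}r^n$.

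Choose $r=e^{-C_1N}$ so that $\rho\le1/N$. Proposition 4.3 gives an exact model with Lipschitz constants at most $e^{C_2N}$. Every norm-one $A\in\mathfrak g$ satisfies $\|Az\|\ge1$ on $Z$, so the cost obeys the same bound. Take $N=\lfloor C_2^{-1}\log K\rfloor$ and apply Lemma A.1. ∎

## Appendix C. The Price for Lossy Models

We prove Theorem 4.4. Constants depend on $F$. Let $q$ be a large even integer. In this appendix, *polynomial* means $q^{O(1)}$, and an event is *negligible* if it has probability $O(1/q)$. Write $|x|$ for the distance to zero in $\mathbb T^n$.

No nonzero power of $F$ has a rational eigenvalue, because such an eigenvalue would be $\pm1$. Hence the first rows of $F^i$ and $F^{i'}$ are linearly independent when $i\ne i'$. For uniform $x$, it follows that
$$(F^ix)_1\text{ and }(F^{i'}x)_1\text{ are independent and uniform on }\mathbb T.\tag{3}$$

**Step 1: an excursion from zero.** Split $e_1=e^u+e^s$ into unstable and stable components, and let $w=e^u=-e^s$ modulo $\mathbb Z^n$. Then $|F^jw|$ decays exponentially as $|j|\to\infty$. Also $w\ne0$, since a nonzero integer vector cannot have iterates tending to zero in $\mathbb R^n$.

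Fix an integer $a\geq1$ with $\sum_{i\ne0}|F^{ia}w|\le|w|/2$. Put
$$N=3sa,\qquad p_j=\sum_{i=s}^{2s-1}F^{j-ia}w.$$
For a suitable $s=O(\log q)$,
$$|p_0|,|p_1|,|p_N|\le q^{-2},\qquad|p_{ia}|\ge|w|/2\quad(s\le i<2s).\tag{4}$$
The norms $\|F^i\|$ for $|i|\le N+1$ are polynomial.

**Step 2: a clock.** Let $U=\{\xi:\xi_1\in[0,1/(2N))\}$ and $E=U\setminus\bigcup_{i=1}^NF^{-i}U$. By (3), $\mu(E)\ge1/(4N)$. The sets $E,FE,\dots,F^NE$ are disjoint. Define $J(\xi)=j$ on $F^jE$ for $1\le j<N$, and $J(\xi)=0$ elsewhere. Then either $J(F\xi)=J(\xi)+1$, or $J(F\xi)=0$ and $J(\xi)\in\{0,N-1\}$.

**Step 3: a code with external randomness.** Let $[x]$ be the cell of $x$ in the grid of side $1/q$, and let $b=\mathbf 1_{[0,1/2)}$ on $\mathbb T$. Assign distinct, equally spaced radii $r_{y,j}\in[1,2]$ to the pairs of a cell $y$ and a level $0\le j<N$. For $x,\xi,\zeta\in\mathbb T^n$, set
$$j=J(\xi),\qquad\theta=(F^{-j}\zeta)_1,\qquad\tilde x=x-b(\theta)p_j,\qquad c(x,\xi,\zeta)=r_{[\tilde x],j}\,e^{2\pi i\theta}.$$

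Take $x,\xi,\zeta$ independent and uniform. Then $\tilde x,\xi,\zeta$ are also independent and uniform. Use primes for the values at $(Fx,F\xi,F\zeta)$, and condition on $(\tilde x,\xi)$.

- If $j'=j+1$, then $\theta'=\theta$ is uniform, and $\tilde x'=F\tilde x$.
- Otherwise, $(\theta,\theta')$ is uniform on $\mathbb T^2$ by (3), and $|\tilde x'-F\tilde x|\le2q^{-2}$ by (4).

In both cases, the law of $(\theta,\theta')$ is invariant under a common shift. Hence the law $P^*$ of
$$\big(r_{[\tilde x],j}\,e^{2\pi i\theta},\ r_{[F\tilde x],j'}\,e^{2\pi i\theta'}\big)$$
is rotation invariant. Moreover, $[\tilde x']\ne[F\tilde x]$ is negligible. So the law of $(c(x,\xi,\zeta),c(Fx,F\xi,F\zeta))$ is within $O(1/q)$ of $P^*$ in total variation.

**Step 4: the encoder.** For an integer $m$, put $\phi_0(x)=c(x,mx,m^2x)$. To compare it with Step 3, represent $x,\xi,\zeta$ in $[0,1)^n$ and define
$$\hat\xi=\frac{\lfloor m\xi\rfloor+\zeta}{m},\qquad\hat x=\frac{\lfloor mx\rfloor+\hat\xi}{m}.$$
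Then $\hat x$ is uniform, $m\hat x=\hat\xi$ and $m^2\hat x=\zeta$ in $\mathbb T^n$. Also $|\hat x-x|,|\hat\xi-\xi|\le\sqrt n/m$.

The levels $j,j'$ are determined by which of the points $F^i\xi$, $|i|\le N+1$, lie in $U$. For a large enough polynomial $m\ge q^2$, replacing $\xi$ by $\hat\xi$ changes them only on a negligible event. When they are unchanged, so are the phases. Replacing $x$ by $\hat x$ then changes the two cells with probability $O(q/m)$, since $\tilde x$ and $\tilde x'$ are each uniform. Thus the law of $(\phi_0(x),\phi_0(Fx))$ is within $O(1/q)$ of $P^*$.

The discrete data $(j,b(\theta),[\tilde x])$ of $\phi_0$ are locally constant off polynomially many walls $\{\langle e,x\rangle=t\bmod1\}$, where $e\ne0$ is an integer vector of polynomial norm. The $\tau$-neighborhood of such a wall has measure at most $2\|e\|\tau$. Choose $\tau$, with $1/\tau$ polynomial, so that the set $\mathcal G$ outside these neighborhoods has negligible complement.

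Points of $\mathcal G$ less than $\tau$ apart have the same discrete data. Hence $\phi_0|_{\mathcal G}$ has polynomial Lipschitz constant. Extend it by Kirszbraun's theorem and project to the disc of radius two, obtaining $\phi$. Since $|\phi|\ge1$ on $\mathcal G$, the last condition in the definition of cost holds. Furthermore,
$$\mathrm{TV}(P_1,P^*)=O(1/q),\qquad\sup_g\mathrm{TV}(P_1,g_*P_1)=O(1/q).\tag{5}$$
By (1), $\Delta_1=O(1/q)$.

**Step 5: the decoder.** Divide each circle of radius $r_{y,j}$ into the arcs $\theta\in[i/q,(i+1)/q)$. Since $q$ is even, $b$ is constant on each arc. By the definition of the code,

$(*)$ two points of $\mathcal G$ encoded on the same circle with the same value of $b$ are within $\sqrt n/q$ of each other.

For each arc that meets $\phi(\mathcal G)$, choose a representative in $\mathcal G$ encoded in that arc. Remove a fraction $1/q$ from both ends of these arcs, and call the union of what remains $Z_0$. Let $\psi$ send each trimmed arc to its representative. The trimmed arcs are separated by an inverse polynomial distance, so $\psi$ has polynomial Lipschitz constant. Extend it, and project to a fixed ball containing $\mathcal M$.

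The first marginal of $P^*$ is rotation invariant and is within $O(1/q)$ of $\phi_*\mu$. It therefore gives mass $O(1/q)$ to the arcs without representatives and to the removed ends. Hence the event $g\phi(x)\notin Z_0$ is negligible, uniformly in $g$.

**Step 6: the diagnostics.** All the errors are bounded by a constant, so a negligible event contributes $O(1/q)$ to each.

*Reconstruction.* If $x\in\mathcal G$ and $\phi(x)\in Z_0$, then $(*)$ gives $\|\psi\phi(x)-x\|=O(1/q)$. So $\mathcal L_{\rm recon}=O(1/q)$.

*Equivariance.* By the previous line, the set $\{(z,z'):\|f\psi(z)-\psi(z')\|\le C/q\}$ has $P_1$-measure $1-O(1/q)$. By (5), the same holds for every $g_*P_1$. So $\mathrm{EE}=O(1/q)$.

*Compatibility.* Outside a negligible event, $\phi(g'\cdot x)$ lies in the same arc as $g'\phi(x)$. Given such $x$ and $g'$, the points $g\phi(g'\cdot x)$ and $gg'\phi(x)$ are each uniform on the circle through $\phi(x)$, and their phases differ by at most $1/q$. Outside a further negligible event, both lie in $Z_0$ and have the same value of $b$. By $(*)$, $\mathrm{err}_{\rm comp}=O(1/q)$.

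*Displacement.* With probability $s\mu(E)\ge1/(12a)$, the level $j$ equals $ia$ for some $s\le i<2s$. Given $x\in\mathcal G$, a random rotation changes $b$ with probability $1/2$. When both happen and $g\phi(x)\in Z_0$, (4) gives
$$|g\cdot x-x|\ge|p_j|-\sqrt n/q\ge|w|/2-\sqrt n/q.$$
So $\mathrm{Disp}\ge c$ for large $q$.

The model has polynomial cost. Taking $q$ of order $1/\varepsilon$ proves the theorem. ∎
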